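# Maximum likelihood for variance functions in high dimensions: a phase transition at half the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian likelihood for linear regression with a log-linear variance when the number $s$ of mean parameters is comparable to the sample size $n$. The maximum likelihood estimator exists if and only if $s$ is smaller than the Tukey depth of the centroid of the variance covariates. For Gaussian covariates with arbitrary covariance and at most $n^{1/2-\delta}$ variance parameters, we find all critical points of this non-convex likelihood. If $s/n\to\kappa\in(0,1)$ and $\kappa\ne1/2$, there is exactly one. For $\kappa<1/2$ it is the global maximum, and alternating between mean and variance fits converges to it from every starting point. For $\kappa>1/2$ there is no local maximum and the iteration diverges. Below the threshold we compute the bias of the variance estimate, the risk of the mean estimate, and the null law of the likelihood ratio.

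## 1 Introduction

A heteroscedastic regression is usually fitted by alternation. One estimates the mean, fits a variance function to the residuals, reweights, and repeats. In fixed dimension this converges to an efficient estimator. With many mean parameters the two steps reinforce each other. An observation with a small fitted variance receives a large weight, hence a small residual, hence a still smaller fitted variance.

Kolar and Sharpnack (2012) proposed a penalized version of this procedure, HIPPO, for sparse high-dimensional models. They stopped it after one reweighting and compared it with an oracle that knows the relevant covariates. They left the later iterates open, and noted that there is no theory for the limit of the iteration. These questions have been open even for the oracle. Does the likelihood have a maximum? Does the iteration find it? Is it a good estimator?

This paper answers all three. First, we give an exact geometric criterion for the existence of the maximum likelihood estimator (MLE), which also covers sparse models with $p\gg n$. Second, and this is the main result, we describe the whole likelihood surface when $s/n\to\kappa$. It has one critical point, which attracts the iteration if $\kappa<1/2$ and repels it if $\kappa>1/2$. Finally, we show that classical theory fails on the convergent side too. The MLE overstates heteroscedasticity, the risk of its fitted mean tends to infinity as $\kappa\uparrow1/2$, and the likelihood ratio statistic for homoscedasticity tends to $\chi^2/(1-2\kappa)$.

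### 1.1 Problem Setup and Notation

We observe $x_i\in\mathbb R^p$ and
$$y_i=\beta_0^*+x_i'\beta^*+\exp\{(\theta_0^*+x_i'\theta^*)/2\}\,\epsilon_i,\qquad i\in[n]=\{1,\dots,n\}.\tag{1}$$
Up to a constant, $-2/n$ times the Gaussian log-likelihood is
$$L=\frac1n\sum_{i}\Big[\theta_0+x_i'\theta+(y_i-\beta_0-x_i'\beta)^2e^{-\theta_0-x_i'\theta}\Big].\tag{2}$$
We minimize $L$ over one of two parameter sets, with both intercepts free.

- In the *oracle model*, $\beta$ and $\theta$ are supported on given sets $S$ and $T$ that contain the true supports and may overlap. We put $s=|S|+1$ and $t=|T|\ge1$.
- In the *sparse model*, $\|\beta\|_0\le s-1$ and $\|\theta\|_0\le t$.

In either case $\Theta$ denotes the set of allowed $\theta$, and $V\subset\mathbb R^n$ the set of allowed mean vectors. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\theta\|_\Sigma^2=\theta'\Sigma\theta$. A bar denotes a sample average. Constants $c,C$ do not depend on $n$.

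### 1.2 Related Work

Model (1) is due to Harvey (1976). In fixed dimension, Oberhofer and Kmenta (1974) showed that limit points of the alternation are stationary, and Carroll, Wu and Ruppert (1988) studied the effect of the number of iterations. It is classical that a likelihood can be made unbounded by interpolating observations while shrinking their variances. Crisp and Burridge (1994) and Crisp (1994) study such irregularities of heteroscedastic likelihoods in fixed samples.

In high dimensions, Daye, Chen and Li (2012) iterate an $\ell_1$-penalized version of (2) without statistical guarantees. Sharpnack and Kolar (2014) prove oracle properties for the stopped procedure when $s\ll\sqrt n$, and Zhou and Zou (2023) analyze a cross-fitted residual regression. Baby et al. (2023) analyze an alternating scheme for a different variance function, using fresh data at every step. Wong-Toi et al. (2024) study variance collapse in overparameterized networks through a field theory. Our results locate the collapse in the linear model, well before the mean can interpolate the sample.

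The closest precedent is the theory of logistic regression of Candès and Sur (2020), Sur and Candès (2019), and Sur, Chen and Candès (2019). It has an existence threshold, an inflated MLE and a rescaled chi-square limit. Zhou, Venkataramanan and Zou (2026) give exact asymptotics for Huber regression under heteroscedasticity, without fitting the variance. Those objectives are convex. Here neither the objective nor its deterministic limit is convex in general.

Our proofs borrow the leave-one-out method of El Karoui et al. (2013). They also transfer critical points through uniform convergence of derivatives, as in Mei, Bai and Montanari (2018).

## 2 Methodology

Minimizing (2) over everything except $\theta$ gives $1+F_n(\theta)$, where
$$F_n(\theta)=\log\min_{f\in V}\frac1n\sum_i(y_i-f_i)^2e^{-(x_i-\bar x)'\theta}.\tag{3}$$
In the oracle model, let $r(\theta)=y-f$ be the weighted least squares residual in (3). The iteration is
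$$\theta^{(k+1)}=\arg\min_{\theta\in\Theta}\sum_i r_i(\theta^{(k)})^2e^{-(x_i-\bar x)'\theta}.\tag{4}$$

HIPPO starts at $\theta^{(0)}=0$ and adds a SCAD penalty to each step. That penalty is constant for large coefficients. So, apart from our intercepts, HIPPO coincides with (4) as long as it selects $S$ and $T$ with coefficients in the constant region. These are the local minimizers that Kolar and Sharpnack (2012) analyze.

### 2.1 The Limiting Criterion

Fix $\kappa\in(0,1)$ and $\rho\ge0$. Let $g\sim N(0,1)$ and $\sigma^2=e^{\rho g}$. For $R\in\mathbb R$, define $a=a(R)$ and $h$ by
$$h=\frac1{1+e^{Rg-a}},\qquad \mathbb E h=\kappa,\tag{5}$$
and put
$$J(R)=-a+\log\mathbb E[\sigma^2h],\qquad \tau^2(R)=\frac{\mathbb E[\sigma^2h^2]}{\mathbb E[h(1-h)]}.\tag{6}$$
The variable $h$ will be the leverage of an observation whose fitted log variance is $Rg$. The function $J$ will be the limit of $F_n$ on the line through $\theta^*$.

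## 3 Theoretical Properties of the Likelihood

Proofs are in the Appendix. The first result is deterministic. Call $I\subset[n]$ *fittable* if $y_I=f_I$ for some $f\in V$, and let
$$d_n=\min_{\theta\in\Theta\setminus\{0\}}\#\{i:(x_i-\bar x)'\theta<0\}.$$
In the oracle model, for data in general position, $d_n$ is the Tukey depth of $\bar x_T$ among the points $x_{i,T}$.

**Theorem 1.** *Consider either model, with $s,t<n$. Suppose that $[n]$ is not fittable, and that for each allowed variance support $T'$ of size $t$, any $t$ of the vectors $(x_i-\bar x)_{T'}$ are linearly independent. Then the MLE exists if and only if no set $\{i:(x_i-\bar x)'\theta<0\}$ with $\theta\in\Theta\setminus\{0\}$ is fittable. Otherwise the likelihood is unbounded.*

*In particular, if the data have a joint density, then almost surely the MLE exists if and only if $s<d_n$.*

Unlike in logistic regression, existence does not depend on the true parameters. The remaining results use the following assumptions.

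*Assumption 1.* The $x_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite.

*Assumption 2.* The $\epsilon_i$ are i.i.d. and independent of the design. Their law is a fixed subgaussian law with a density, mean $0$ and variance $1$.

*Assumption 3.* $s/n\to\kappa\in(0,1)$, $t\le n^\alpha$ for some $\alpha\in(0,1/2)$, and $\theta_0^*$ and $\rho=\|\theta^*\|_\Sigma$ are fixed.

No bound on $\beta^*$ or on the eigenvalues of $\Sigma$ is needed.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $t=o(n)$ in the oracle model, or $t\log(ep/t)=o(n)$ in the sparse model, then $d_n/n\to1/2$ in probability.*

*(b) In the oracle model with $t/n\to\nu\in(0,1)$, we have $d_n=\operatorname{med}(d_n)+o_P(n)$. The median depends only on $(n,t)$, and for large $n$ it lies between $c(\nu)n$ and $(n-t+1)/2$, where $c(\nu)>0$.*

So existence has a sharp threshold even when both dimensions are proportional to $n$. An unbounded likelihood could still have a useful local maximum, as in Gaussian mixtures, and a bounded one could have spurious maxima. The main theorem excludes both possibilities. Put $\mathbf e=\theta^*/\rho$, or take any $\mathbf e\in\Theta$ with $\|\mathbf e\|_\Sigma=1$ if $\rho=0$.

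**Theorem 3.** *Consider the oracle model under Assumptions 1–3, with $\kappa\neq1/2$. Then $J$ has exactly one critical point $R_*$. With probability tending to one, every step of (4) is well defined and the likelihood equations have exactly one solution. Its variance coefficient $\hat\theta$ satisfies*
$$\|\hat\theta-R_*\mathbf e\|_\Sigma\to0\quad\text{in probability}.$$
*Moreover, with probability tending to one:*

*(a) If $\kappa<1/2$, this solution is the MLE, and (4) converges to it from every starting point.*

*(b) If $\kappa>1/2$, the likelihood has no local maximum, and $\hat\theta$ is the global minimum of the profile likelihood. From every other starting point, $\|\theta^{(k)}\|\to\infty$ and the likelihood tends to infinity.*

*If $\rho=0$ then $R_*=0$. If $\rho>0$, then $R_*>\rho$ in case (a) and $R_*<0$ in case (b). In both cases $R_*/\rho\to(1-\kappa)/(1-2\kappa)$ as $\rho\downarrow0$.*

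**Remark 1.** If $t$ is fixed and $s=o(n)$, then the uniqueness statement and part (a) hold with $R_*=\rho$.

A main reason to estimate variances is to improve the estimate of the mean. Near the threshold, the MLE does the opposite.

**Theorem 4.** *In case (a) of Theorem 3, the fitted and true mean vectors satisfy*
$$n^{-1}\|\hat f-f^*\|^2\to e^{\theta_0^*}(1-\kappa)\,\tau^2(R_*)\quad\text{in probability}.$$
*The same formula holds with $\tau^2(0)=\kappa e^{\rho^2/2}/(1-\kappa)$ for ordinary least squares, and with $\tau^2(\rho)$ for least squares with the true weights. If $\rho>0$, then $\tau^2(R_*)>\tau^2(\rho)$, and $\tau^2(R_*)\to\infty$ as $\kappa\uparrow1/2$.*

Thus maximum likelihood in a correctly specified model can be worse than ignoring heteroscedasticity, by an arbitrarily large factor.

The next result describes individual iterates and tests. With $h$ and $\tau$ evaluated at $R_*$, put
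$$\omega^2=\frac{3\,\mathbb E[h^2(1-h)^2(\sigma^2+\tau^2)^2]}{(\mathbb E[\sigma^2h])^2}-1,\qquad \zeta=\frac{\rho}{R_*}\,\frac{\mathbb E[\sigma^2h(1-h)]}{\mathbb E[\sigma^2h]}.$$
When $\rho=0$ we have $\omega^2=2$, and we set $\zeta=1-2\kappa$.

**Theorem 5.** *Consider the oracle model under Assumptions 1–3, with $t$ fixed.*

*(a) Let $\theta^{(0)}=0$. For each fixed $k$, $\|\theta^{(k)}-R_k\mathbf e\|_\Sigma\to0$ in probability, where $R_0=0$ and*
$$R_{k+1}=\arg\min_{R}\ \mathbb E\big[e^{-Rg}(1-h)^2(\sigma^2+\tau^2)\big],\tag{7}$$
*with $h$ and $\tau$ evaluated at $R_k$. If $\rho>0$, then $0<R_1<\rho$.*

*(b) Let $\kappa<1/2$ and let the errors be Gaussian. For deterministic $b\ne0$ with $b'\theta_T^*=0$,*
$$\frac{\sqrt n\,b'\hat\theta_T}{(b'\Sigma_{TT}^{-1}b)^{1/2}}\xrightarrow{D}N(0,\omega^2/\zeta^2).$$
*For a true hypothesis that $k$ coordinates of $\theta_T$ vanish, twice the log likelihood ratio converges in law to $\{\omega^2/(2\zeta)\}\chi^2_k$. For the test of homoscedasticity the limit is $\chi^2_t/(1-2\kappa)$.*

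The first iterate understates heteroscedasticity and the limit overstates it. Linearizing (7) at $\rho=R_k=0$ gives $R_{k+1}\approx2\kappa R_k+(1-\kappa)\rho$, so the feedback has gain $2\kappa$. At $\kappa=1/4$, weak effects are inflated by a factor $1.5$. A nominal 5% test of homoscedasticity with $t=1$ then has limiting size about 17%.

Finally, the oracle MLE is a local solution of the penalized problem when $p\gg n$.

**Proposition 6.** *In case (a) of Theorem 3, suppose also that $\max_j\Sigma_{jj}\le1$ and $\log p\le n^\alpha$. Fix $\delta>0$. With probability tending to one, all $2p$ partial derivatives of $L$ in $\beta$ and $\theta$ at the oracle MLE are smaller than $n^{\alpha-1/2+\delta}$ in absolute value.*

Suppose the SCAD tuning parameters exceed this bound and the fitted coefficients on $S$ and $T$ lie in the constant region. Then the oracle MLE is a strict local minimizer of $L$ plus the penalties. By Theorem 3 it is the only local minimizer of that form, and for $\kappa>1/2$ there is none.

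## 4 Discussion

For Gaussian designs, existence of the MLE, existence of a local maximum and convergence of the iteration all end at $s=n/2$. Theorem 4 also gives a statistical reason not to iterate to convergence when $s$ is a substantial fraction of $n$.

Several questions remain. We do not show that a penalized algorithm finds the true supports. We also do not compute the median in Theorem 2(b). The event $d_n>s$ says that a random subspace contains no nonzero vector with at most $s$ negative entries, which is the neighborliness property of Donoho and Tanner (2005). Finally, Theorem 3 needs $t\ll\sqrt n$ and a Gaussian design. For a single exponential variance covariate, Theorem 1 puts the existence threshold at $1/e$, and local maxima may survive beyond it.

## References

- Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *COLT*.
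- Bobkov, S. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields* 147.
- Candès, E. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.
- Carroll, R., Wu, C. F. J. and Ruppert, D. (1988). The effect of estimating weights in weighted least squares. *JASA* 83.
- Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27.
- Crisp, A. (1994). *On the existence and uniqueness of estimates in robust and heteroscedastic regression models*. PhD thesis, University College London.
- Crisp, A. and Burridge, J. (1994). A note on nonregular likelihood functions in heteroscedastic regression models. *Biometrika* 81.
- Daye, Z. J., Chen, J. and Li, H. (2012). High-dimensional heteroscedastic regression with an application to eQTL data analysis. *Biometrics* 68.
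- Donoho, D. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. *PNAS* 102.
- El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
- Ellis, R. and Newman, C. (1978). Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. *Trans. AMS* 237.
- Harvey, A. (1976). Estimating regression models with multiplicative heteroscedasticity. *Econometrica* 44.
- Kolar, M. and Sharpnack, J. (2012). Variance function estimation in high-dimensions. *ICML*; arXiv:1205.4770.
- Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.
- Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata* 37.
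- Oberhofer, W. and Kmenta, J. (1974). A general procedure for obtaining maximum likelihood estimates in generalized regression models. *Econometrica* 42.
- Sharpnack, J. and Kolar, M. (2014). Mean and variance estimation in high-dimensional heteroscedastic models with non-convex penalties. arXiv:1410.7874.
- Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- Sur, P., Chen, Y. and Candès, E. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wong-Toi, E., Boyd, A., Fortuin, V. and Mandt, S. (2024). Understanding pathologies of deep heteroskedastic regression. *UAI*.
- Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.
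- Zhou, L. and Zou, H. (2023). Cross-fitted residual regression for high-dimensional heteroscedasticity pursuit. *JASA* 118.

## 5 Appendix

### 5.1 Known results and a technical lemma

We use standard facts about Gaussian vectors and matrices (Vershynin, 2018) and the following four results. "W.h.p." means with probability tending to one.

**(K1)** (Hanson–Wright.) If $\epsilon$ has i.i.d. centered subgaussian entries of variance one, then $|\epsilon'A\epsilon-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.

**(K2)** (Chen and Dongarra, 2005.) The least singular value of an $m\times k$ standard Gaussian matrix, $m\ge k$, is at most $\delta\sqrt m$ with probability at most $\{e\delta m/(m-k+1)\}^{m-k+1}$.

**(K3)** (Vapnik–Chervonenkis.) If a class of sets cuts out $e^{o(n)}$ subsets of any $2n$ points, then empirical frequencies converge to probabilities uniformly over the class. Halfspaces in $\mathbb R^k$, $k<n$, cut out at most $\{2en/(k+1)\}^{k+1}$ subsets.

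**(K4)** (Meyer and Reisner, 1991; Bobkov, 2010.) If $Y$ has an even log-concave density on $\mathbb R^k$ and $0<\kappa<1/2$, then the $\kappa$-quantile of $b'Y$ is a concave function of $b$.

Call a subspace of $\mathbb R^n$ *$(k,C)$-spread* if $\|v\|\le C\|v_I\|$ for all its vectors $v$ and all $I$ with $|I|\ge k$.

**Lemma 1.** *Let $E$ be a fixed $(\eta n,C_0)$-spread subspace of dimension at most $\eta n/2$. Let $G$ be an $n\times k$ standard Gaussian matrix, $k\le n$. With probability at least $1-2e^{-cn}$, the space $E+\operatorname{span}G$ is $(k+\eta n,C)$-spread. Here $c$ and $C$ depend only on $\eta$ and $C_0$.*

*Proof.* Fix $I$ with $|I|\ge k+\eta n$. Restrict $G$ to the rows in $I$ and project off the restriction of $E$. This gives a Gaussian matrix with at least $k+\eta n/2$ rows. By (K2), for small $c$, its least singular value exceeds $c\sqrt n$ with probability at least $1-4^{-n}$. Take a union bound over $I$, and add the event $\|G\|\le3\sqrt n$.

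For $v=w+Gb$ with $w\in E$, we get $\|v_I\|\ge c\sqrt n\|b\|$. Hence $\|Gb\|\le C\|v_I\|$, and $\|w\|\le C_0\|w_I\|\le C\|v_I\|$. ∎

### 5.2 Proof of Theorem 1

Write $u_i=(x_i-\bar x)'\theta$ and
$$\ell(\theta)=\min_{I\text{ not fittable}}\ \max_{i\in I}u_i.$$
This function is continuous and positively homogeneous. On a set $I$ that attains the minimum, $\|y_I-f_I\|^2$ is bounded below over $f\in V$. So $F_n\ge-\ell-C$. The set $\{i:u_i<\ell\}$ is fittable, and using a fixed interpolant of it gives $F_n\le-\ell+C$. There are finitely many index sets, so $C$ depends only on the data.

If no set $\{u_i<0\}$ is fittable, then $\ell<0$ on the unit sphere of $\Theta$. Thus $F_n$ is coercive and attains its minimum.

Suppose instead that $\{u_i<0\}$ is fittable for some $\theta\ne0$. Choose an allowed support $T'$ of size $t$ containing that of $\theta$. At most $t-1$ of the $u_i$ vanish, and the corresponding vectors are linearly independent. A small perturbation of $\theta$ within $T'$ makes these $u_i$ positive and preserves the other signs. Then $\ell(\theta)>0$, and $F_n\to-\infty$ along the ray through $\theta$.

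Under a joint density the hypotheses hold almost surely, and $I$ is fittable exactly when $|I|\le s$. ∎

### 5.3 Proof of Theorem 2

(a) There are $e^{o(n)}$ allowed supports, so (K3) applies to the halfspaces with normals in $\Theta$. A chi-square tail bound on each support gives $\sup_\theta|\bar x'\theta|/\|\theta\|_\Sigma\to0$. Hence every count in the definition of $d_n$ is $n/2+o_P(n)$, uniformly in $\theta$.

(b) By linear invariance, $d_n=d(Z)$ for an $n\times t$ standard Gaussian matrix $Z$. It is the least number of negative entries of $\tilde Z\theta$, $\theta\ne0$, where $\tilde Z$ is $Z$ with centered columns. Making $t-1$ entries vanish and choosing the sign of $\theta$ gives $d(Z)\le(n-t+1)/2$.

Let $\mathcal U=\operatorname{span}\tilde Z$. Its orthogonal complement has the law of the span of $\mathbf 1$ and $n-t-1$ Gaussian vectors. Fix a small $\eta$. By Lemma 1, w.h.p. $Z$ is *good*, meaning that

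- $\mathcal U$ is $(t+\eta n,C)$-spread,
- $\mathcal U^\perp$ is $(n-t+\eta n,C)$-spread, and
- $\|\tilde Z\theta\|\ge c\sqrt n\|\theta\|$ for all $\theta$.

A unit vector $u\in\mathcal U$ with $k$ negative entries has $\|u\|_1\le2\sqrt k$, since its entries sum to zero. Deleting its $\lceil\eta n\rceil$ largest entries in absolute value leaves norm at most $2\sqrt{k/(\eta n)}$. For good $Z$ this is at least $1/C$, which gives the lower bound on the median.

For good $Z$ we can also prescribe coordinates. Let $|I|\le t-\eta n$ and $b\in\mathbb R^I$. The functional $\xi_{I^c}\mapsto-b'\xi_I$, for $\xi\in\mathcal U^\perp$, is well defined and has norm at most $C\|b\|$. Representing it by a vector gives $v\in\mathcal U$ with $v_I=b$ and $\|v\|\le(1+C)\|b\|$.

We claim that $d(Z)\le d(Z_1)+3\eta n$ if $Z$ is good, $\|Z-Z_1\|_F\le n^{1/4}$, and $n$ is large. Take a unit $\theta$ attaining $d(Z_1)$, put $u=\tilde Z\theta$, and fix a small $\delta$. At most $d(Z_1)+\sqrt n/\delta^4$ entries of $u$ are below $-\delta^2$. The set $I_0=\{|u_i|\le\delta\}$ has fewer than $t+\eta n$ elements, because $\mathcal U$ is spread. Choose $I\subset I_0$ of size $\min(|I_0|,\lfloor t-\eta n\rfloor)$, and take $v$ as above with $v_i=\delta^2$ on $I$.

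Then $u+v\ne0$. It can be negative only where $u_i<-\delta^2$, or $i\in I_0\setminus I$, or $|v_i|>\delta$. The last two sets have sizes at most $2\eta n+1$ and $(1+C)^2\delta^2n$. This proves the claim.

By Gaussian isoperimetry, w.h.p. $Z$ is within $n^{1/4}$ of a matrix with $d\le\operatorname{med}(d_n)$, and also of a good matrix with $d\ge\operatorname{med}(d_n)$. Applying the claim twice gives $|d_n-\operatorname{med}(d_n)|\le3\eta n$. ∎

### 5.4 Proof of Theorem 3

We first exclude critical points outside a fixed ball. We then approximate $F_n$ and two of its derivatives on that ball. Finally we show that the limit has one critical point.

**Reductions.** Subtract the true mean, rescale so that $\theta_0^*=0$, and put $z_i=\Sigma_{TT}^{-1/2}x_{i,T}$. In these coordinates $\theta\in\mathbb R^t$, $\theta^*=\rho\mathbf e$, and $y_i=\sigma_i\epsilon_i$ with $\sigma_i^2=e^{z_i'\theta^*}$. Let $Z$ have rows $z_i'$, and let $\Gamma=\operatorname{diag}(\sigma_i^2)$. W.h.p.,
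$$\|\bar z\|=o(1),\quad \max_i\|z_i\|^2\le C(t+\log n),\quad \sup_{\|v\|=1}\sum_i(z_i'v)^4\le Cn,\quad \sum_i\sigma_i^8\le Cn,\quad \|\Gamma\|=n^{o(1)}.\tag{8}$$
The third bound follows from Chevet's inequality and $t\le\sqrt n$.

By (K3), the empirical distribution function of $(z_i'\theta,z_i'\theta^*)$ converges uniformly in $\theta$. Together with (8), this shows that averages of continuous functions of this pair bounded by $C(1+\sigma_i^4)$ converge uniformly over bounded $\theta$.

Regressing $x_S$ on $z$ shows that $V\subset\operatorname{span}(\mathbf 1,Z,G)$, where $G$ is standard Gaussian, has at most $s$ columns, and is independent of $(Z,\epsilon)$. The linear forms in $x_S$ that are uncorrelated with $z$ span a space of dimension at least $|S|-t$. Hence
$$V\supset V_0=\operatorname{span}G_0,$$
where $G_0$ is standard Gaussian with $s-t-1$ columns and is independent of $(Z,\epsilon)$.

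**Lemma 2.** *For each $\eta>0$ there is $C$ such that, w.h.p., $V+\operatorname{span}(y)$ is $((\kappa+\eta)n,C)$-spread and $V_0^\perp$ is $((1-\kappa+\eta)n,C)$-spread.*

*Proof.* The space $V_0^\perp$ has the law of the span of $n-s+t+1$ Gaussian vectors, so Lemma 1 applies to it. For the other space, Lemma 1 reduces the claim to showing that $E=\operatorname{span}(\mathbf 1,Z,y)$ is $(\eta n,C_0)$-spread for each $\eta>0$.

By rotation invariance, the laws of $b'(1,z_i,y_i)$ with $\|b\|=1$ belong to a compact family that does not depend on $n$. None has an atom at zero. So for some $\delta>0$, all give mass less than $\eta/4$ to $[-\delta,\delta]$. By (K3), every vector $[\mathbf 1,Z,y]b$ with $\|b\|=1$ has at most $\eta n/2$ entries in $[-\delta,\delta]$. Its norm is at most $C\sqrt n$, and the claim follows. ∎

Write $u=Z\theta$ and $r=r(\theta)$. Put $\xi_i=e^{-u_i}r_i$, $Q=\sum_ir_i\xi_i$ and $\mu_i=r_i\xi_i/Q$. Then $\xi\in V^\perp$, $\mu$ is a probability vector, and
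$$F_n(\theta)=\bar z'\theta+\log(Q/n),\qquad \nabla F_n(\theta)=\bar z-\sum_i\mu_iz_i.\tag{9}$$

**Lemma 3.** *W.h.p., for all $\theta\in\mathbb R^t$, $\ \operatorname{sign}(1-2\kappa)\,\theta'\nabla F_n(\theta)\ge c\|\theta\|-C$.*

*Proof.* Choose $\eta$ so that $\kappa\pm\eta$ lie in $(0,1)$ on the same side of $1/2$. Let $u_+$ and $u_-$ be the order statistics of $u$ of ranks $\lceil(\kappa+\eta)n\rceil$ and $\lfloor(\kappa-\eta)n\rfloor$. Apply Lemma 2 to $r$ on $\{u_i\le u_+\}$ and to $\xi$ on $\{u_i\ge u_-\}$:
$$\sum_i\mu_ie^{u_i}=\frac{\|r\|^2}{Q}\le Ce^{u_+},\qquad \sum_i\mu_ie^{-u_i}=\frac{\|\xi\|^2}Q\le Ce^{-u_-}.$$
By Jensen's inequality, $u_--C\le\sum_i\mu_iu_i\le u_++C$. By (K3), $u_\pm/\|\theta\|$ converge uniformly to the normal quantiles of levels $\kappa\pm\eta$. Now use (9) and $\|\bar z\|=o(1)$. ∎

**Approximation on a ball.** Fix $M$ and let $\|\theta\|\le M$. Let the columns of $K$ be an orthonormal basis of $V^\perp$, and set
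$$D=\operatorname{diag}(e^{u_i}),\qquad P=K(K'DK)^{-1}K',\qquad N=DP.$$
Then $\xi=Py$, $r=Ny$, $Q=y'Py$ and $PDP=P$. Define $P_0,N_0$ from $V_0$ in the same way. The differences $P-P_0$ and $N-N_0$ have rank $t+1$. Differentiating in a direction $v$, with $A=\operatorname{diag}(Zv)$, gives
$$\partial_vP=-N'AP,\qquad \partial_vN=AN-NAN.\tag{10}$$

W.h.p., uniformly on the ball,
$$\|P\|,\ \|N\|,\ \|P_0\|,\ \|N_0\|\le C.\tag{11}$$
To see this, let $I=\{|u_i|\le C_1\}$. By (8), a large $C_1$ makes $I$ large enough for both parts of Lemma 2. Then $w'Dw\ge c\|w\|^2$ on $V_0^\perp\supset V^\perp$, which bounds $P$ and $P_0$. For any $w\in\mathbb R^n$ we have $\|(Nw)_I\|^2\le e^{C_1}w'Pw\le C\|w\|^2$. Since $w-Nw$ lies in the spread space $V$, this bounds $N$. The same argument bounds $N_0$.

By (10) and (11), the residual statistics and traces used below have Lipschitz constants polynomial in $n$. So it suffices to control them on a net of $e^{O(t\log n)}$ points $\theta$ and directions $v$. We apply (K1) with $x=t\log^2n$ and take a union bound over the net.

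Let $a=a(\|\theta\|)$ and $h_i=1/(1+e^{u_i-a})$. For $z\sim N(0,I_t)$, write $\sigma^2=e^{z'\theta^*}$ and $h=1/(1+e^{z'\theta-a})$. Define $F(\theta)$ and $\tau^2(\theta)$ by the formulas in (6), so that $F(R\mathbf e)=J(R)$.

**Lemma 4.** *Uniformly in $i$ and over the net, in probability,*
$$(P_0)_{ii}=(1+o(1))\,e^{-a}h_i,\qquad (P_0\Gamma P_0)_{ii}=(P_0)_{ii}^2\,\{\sigma_i^2+\tau^2(\theta)+o(1)\}.$$

*Proof.* Let $g_i'$ be the rows of $G_0$. Let $\Omega=G_0'D^{-1}G_0$, and let $\hat b$ be the weighted least squares coefficient of $y$ on $G_0$. Let $\Xi$ be the covariance of $\hat b$ given the design. A subscript $(i)$ means that observation $i$ is omitted. The Sherman–Morrison formula gives
$$(P_0)_{ii}=\frac1{e^{u_i}+q_i},\qquad q_i=g_i'\Omega_{(i)}^{-1}g_i,\qquad (P_0y)_i=(P_0)_{ii}\,(y_i-g_i'\hat b_{(i)}).$$
Therefore $(P_0\Gamma P_0)_{ii}=(P_0)_{ii}^2(\sigma_i^2+g_i'\Xi_{(i)}g_i)$.

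By Lemma 2, the rows of $G_0$ in $I\setminus\{i\}$ have least singular value at least $c\sqrt n$. So $\|\Omega_{(i)}^{-1}\|\le C/n$. For any response vector $w$, the leave-one-out residuals on these rows have squared norm at most $e^{C_1}w'P_0w$. So the linear map $y\mapsto\hat b_{(i)}$ has norm at most $C/\sqrt n$, and $\|\Xi_{(i)}\|\le n^{-1+o(1)}$. The same bounds hold for $\Omega^{-1}$ and $\Xi$.

Omitting one observation changes $\Omega^{-1}$ and the map $y\mapsto\hat b$ by rank one, and hence $\Xi$ by rank at most two. Since $g_i$ is independent of $\Omega_{(i)}$ and $\Xi_{(i)}$, (K1) gives
$$q_i=\operatorname{tr}\Omega^{-1}+o(1),\qquad g_i'\Xi_{(i)}g_i=\operatorname{tr}\Xi+o(1).$$

The leverages $q_i/(e^{u_i}+q_i)$ sum to $s-t-1$. Monotonicity in $q_i$ and (5) force $\operatorname{tr}\Omega^{-1}=e^a+o(1)$, which is the first claim. Next, $P_0DP_0=P_0$ gives $\sum_ie^{u_i}(P_0\Gamma P_0)_{ii}=\sum_i\sigma_i^2(P_0)_{ii}$. Dividing by $n$,
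$$(1+o(1))\,\mathbb E[h(1-h)(\sigma^2+\operatorname{tr}\Xi)]=\mathbb E[\sigma^2h],$$
where the expectation is over $z$ only. Thus $\operatorname{tr}\Xi=\tau^2(\theta)+o(1)$. ∎

**Lemma 5.** *On every fixed ball, $F_n-F$, its gradient and its Hessian tend to zero uniformly, in probability. The same holds with $V_0$ in place of $V$.*

*Proof.* Let $\bar Q=\operatorname{tr}(\Gamma P)$ and $\|v\|=1$. By (10), $\partial_v^jP$ is a finite sum of products of $j$ copies of $A$ with factors $P,N,N'$. For $j\le2$, (8) and (11) show that $\Gamma^{1/2}(\partial_v^jP)\Gamma^{1/2}$ has Frobenius norm at most $n^{1/2+o(1)}$ and operator norm at most $tn^{o(1)}$. By (K1),
$$|\partial_v^j(Q-\bar Q)|\le n^{o(1)}(\sqrt{nt}+t^2)=o(n),\qquad j\le 2.$$

Replacing $P$ by $P_0$ changes $\bar Q$ by at most $tn^{o(1)}$. So Lemma 4 gives $\bar Q/n-e^F\to0$ uniformly. Hölder's inequality for Schatten norms gives
$$|\partial_v^3\bar Q|\le C\Big(\sum_i\sigma_i^8\Big)^{1/4}\Big(\sum_i(z_i'v)^4\Big)^{3/4}\le Cn.$$
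Also $\partial_v^3e^F$ is bounded uniformly in $t$, since it involves only the span of $\theta$, $v$ and $\mathbf e$.

If functions on an interval tend uniformly to zero and have bounded third derivatives, their first two derivatives tend to zero. Apply this to $\bar Q/n-e^F$ along segments in a slightly larger ball. Since $e^F\ge c$ and $\|\bar z\|=o(1)$, the lemma follows from (9). ∎

**The limit has one critical point.** This does not follow from convexity, since $J''(0)=1-2\kappa-\kappa(1-\kappa)\rho^2$ is negative for large $\rho$.

**Lemma 6.** *Let $\rho>0$. If $\kappa\ne1/2$ and $J'(R)=0$, then $R$ and $J''(R)$ are nonzero and have the sign of $1-2\kappa$. If $\kappa=1/2$, then $J$ has no critical point.*

*Proof.* Since $J'(0)=-(1-\kappa)\rho$, fix $R\ne0$. Let $\mathbb E_\lambda$ denote expectation under the density
$$p_\lambda(x)\propto\operatorname{sech}^2(x/2)\exp\{\lambda x-x^2/(2R^2)\}.$$
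With $U=\tanh(x/2)$, define
$$m(\lambda)=\mathbb E_\lambda x,\quad \psi(\lambda)=\mathbb E_\lambda U,\quad \phi(\lambda)=1/\mathbb E_\lambda[1+e^{-x}],\quad B(\lambda)=\mathbb E_\lambda[U(x-m(\lambda))^2].$$
The functions $m,\psi,B$ are odd. Both $m$ and $\psi$ are strictly increasing, and $\psi'=\operatorname{Cov}_\lambda(U,x)$. Integration by parts gives $\psi=\lambda-m/R^2$.

*Step 1: derivatives of $J$.* Put $x=Rg-a$, so that $U=1-2h$. Tilting the law of $x$ by $h(1-h)$ gives $p_{\lambda_0}$, and tilting by $\sigma^2h(1-h)$ gives $p_{\lambda_1}$, where
$$\lambda_0=-a/R^2,\qquad\lambda_1=\lambda_0+\rho/R.$$
Subscripts $0,1$ denote evaluation at these points. Let $\Delta=m_1-m_0$, and note that $\phi_1=\mathbb E[\sigma^2h(1-h)]/\mathbb E[\sigma^2h]$.

Differentiating $\mathbb Eh=\kappa$ twice gives $a'=-R\psi_0$ and $a''=-B_0/R^2$, together with
$$\partial_Rh=-h(1-h)\frac{x-m_0}R,\qquad \partial_R^2h=h(1-h)\frac{U(x-m_0)^2-B_0}{R^2}.$$
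Since $\mathbb E_{\lambda_1}[U(x-m_0)^2]=B_1+2\Delta\psi_1'+\Delta^2\psi_1$, we obtain
$$RJ'=R^2\psi_0-\phi_1\Delta,\tag{12}$$
$$R^2J''=(1-\phi_1)B_0+\phi_1B_1+\phi_1\Delta\,\{2\psi_1'-\Delta(\phi_1-\psi_1)\}.\tag{13}$$
Here $\Delta$ has the sign of $R$, and $\psi_0$ has the sign of $1-2\kappa$. So (12) proves the claims about the sign of $R$ and about $\kappa=1/2$.

*Step 2: the sign of $B$.* By (5), $a(R)$ is the $\kappa$-quantile of $\Lambda+Rg$, where $\Lambda$ is an independent logistic variable. By (K4), $a$ is concave when $\kappa<1/2$, so $B_0\ge0$. As $\kappa$ ranges over $(0,1/2)$, $\lambda_0$ ranges over $(0,\infty)$. Hence $B(\lambda)\ge0$ for all $\lambda>0$.

At a critical point with $\kappa>1/2$ we have $\lambda_1<\lambda_0<0$. Then $B_0,B_1\le0$ and $\Delta,\psi_1<0$, so (13) is negative.

At a critical point with $\kappa<1/2$ we have $0<\lambda_0<\lambda_1$. It suffices to prove
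$$0<\phi_1-\psi_1\le\frac{\psi_1'}{R^2\phi_1}\qquad\text{and}\qquad\Delta<2R^2\phi_1.\tag{14}$$

*Step 3: $\psi$ is concave on $[0,\infty)$.* This is an inequality of the type studied by Ellis and Newman (1978); we give a direct proof. Since $\psi''=-\mathbb E_\lambda(x-m)^3/R^2$, we need a nonnegative third central moment.

The function $-(\log p_\lambda)''$ decreases in $|x|$, and $m\ge0$. So $\log p_\lambda(m+w)-\log p_\lambda(m-w)$ is convex in $w\ge0$ and vanishes at $0$. Thus $k(w)=p_\lambda(m+w)-p_\lambda(m-w)$ can change sign only from negative to positive. Also $\int_0^\infty wk(w)\,dw=0$. Unless $k\equiv0$, it therefore changes sign at some $w_0$, and
$$\int_0^\infty w^3k(w)\,dw=\int_0^\infty w(w^2-w_0^2)k(w)\,dw\ge0.$$

*Step 4: the first part of (14).* Let $H$ be the distribution function of $\Lambda+Rg$, which is log-concave. At $b=-R^2\lambda$ we have $H'/H=\phi(\lambda)$ and $H''/H'=\psi(\lambda)$. With $b=-R^2\lambda_1$,
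$$\phi_1-\psi_1=\frac1{H(b)}\int_{-\infty}^b\{\psi(-w/R^2)-\psi_1\}H'(w)\,dw>0.$$
By Step 3, the term in braces is at most $\psi_1'(b-w)/R^2$. Log-concavity gives $H(w)\le H(b)e^{\phi_1(w-b)}$. Therefore
$$\phi_1-\psi_1\le\frac{\psi_1'}{R^2H(b)}\int_{-\infty}^bH(w)\,dw\le\frac{\psi_1'}{R^2\phi_1}.$$

*Step 5: the second part of (14).* If $\phi_1\ge1/2$, then (12) and $\psi_0<\psi_1<\phi_1$ give $\Delta<R^2\le2R^2\phi_1$.

Suppose $\phi_1<1/2$. The function $\phi$ is increasing because $H$ is log-concave, and $\phi(1/2)=1/2$ by symmetry. So $\lambda_1<1/2$. The function $H(b)e^{b^2/(2R^2)}$ is the Laplace transform of a positive function, hence log-convex, which gives $\phi'\le1$. Thus $\phi_1\ge\lambda_1$, and
$$\Delta<m_1=R^2(\lambda_1-\psi_1)<R^2\phi_1.\qquad∎$$

**Completion of the proof.** By Cauchy–Schwarz, $\kappa^2e^{-\rho^2/2}\le\mathbb E[\sigma^2h^2]\le\mathbb E[\sigma^2h]\le e^{\rho^2/2}$. Also $a(R)/|R|$ tends to the normal $\kappa$-quantile. So $\operatorname{sign}(1-2\kappa)J(R)\to\infty$ as $|R|\to\infty$, and $J$ has a critical point. For $\rho>0$ it is unique by Lemma 6. For $\rho=0$, (12) shows that the only one is $0$.

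A Gaussian change of measure gives
$$F(\theta)=\rho^2/2-a+\log H(a-\theta'\theta^*),$$
where $a$ and $H$ depend only on $\|\theta\|$. For $\rho>0$, $\nabla F$ is therefore a multiple of $\theta$ minus a positive multiple of $\theta^*$. So $R_*\mathbf e$ is the only critical point of $F$. The Hessian there equals $J''(R_*)$ on $\mathbf e$ and $\phi_1\rho/R_*=\zeta$ on $\mathbf e^\perp$. For $\rho=0$, $F$ is radial with Hessian $(1-2\kappa)I_t$ at $0$. In every case the Hessian is definite, with the sign of $1-2\kappa$.

By Lemma 3, $F_n$ has a global minimum if $\kappa<1/2$ and a global maximum if $\kappa>1/2$, and all its critical points lie in a fixed ball. On that ball, $\|\nabla F\|$ is bounded below outside any neighborhood of $R_*\mathbf e$. The bound is uniform in $t$ by rotation invariance. By Lemma 5, all critical points of $F_n$ lie in a small ball on which its Hessian is definite. So there is exactly one, and it tends to $R_*\mathbf e$.

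For fixed $\theta$, the other likelihood equations have a unique solution, which is continuous in $\theta$. Hence critical points of $L$ correspond to those of $F_n$, and a local minimum of $L$ gives one of $F_n$. This proves the statements about the likelihood.

*Location of $R_*$.* At $R=\rho>0$ we have $\sigma^2h=e^a(1-h)$. Using $\mathbb E[h(1-h)(g-a')]=0$,
$$J'(\rho)=-a'-\frac{\mathbb E[(1-h)^2(g-a')]}{1-\kappa}=-\frac{\mathbb E[(1-h)g]}{1-\kappa}<0.$$
So $R_*>\rho$ when $\kappa<1/2$. The limit of $R_*/\rho$ follows from the implicit function theorem, since $J'(0)=-(1-\kappa)\rho$ and $J''(0)=1-2\kappa$ at $\rho=0$.

*The iteration is well defined.* If $r(\theta)$ vanishes on a set $I$ of size $t+1$, then $y=f+D\xi$ with $f\in V$, $\xi\in V^\perp$ and $\xi_I=0$. Given the design, such $y$ form a smooth image of a space of dimension $s+(n-s-t-1)+t=n-1$. So almost surely no $r(\theta)$ has more than $t$ zeros. W.h.p. $d_n>t$, and then the objective in (4) is coercive and strictly convex.

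*Convergence and divergence.* Let $\mathcal G(\theta;\vartheta)=\log n^{-1}\sum_ir_i(\vartheta)^2e^{-(z_i-\bar z)'\theta}$. Then $\mathcal G(\cdot\,;\vartheta)\ge F_n$, with equality at $\vartheta$. So $F_n(\theta^{(k)})$ is nonincreasing. If $\theta^{(k_j)}\to\vartheta$, then for every $\theta$,
$$F_n(\vartheta)\le F_n(\theta^{(k_j+1)})\le\mathcal G(\theta;\theta^{(k_j)})\to\mathcal G(\theta;\vartheta).$$
Thus $\vartheta$ minimizes $\mathcal G(\cdot\,;\vartheta)$, so $\nabla F_n(\vartheta)=0$ and $\vartheta=\hat\theta$.

If $\kappa<1/2$, the iterates are bounded, so they converge to $\hat\theta$. If $\kappa>1/2$ and $\theta^{(0)}\ne\hat\theta$, then $F_n(\theta^{(k)})\le F_n(\theta^{(0)})<F_n(\hat\theta)$. There is then no limit point, and $F_n(\theta^{(k)})\to-\infty$ by Lemma 3. ∎

*Proof of Remark 1.* The lower bound on $\theta'\nabla F_n$ in Lemma 3 uses only $u_+$, so it remains valid. Write $P=D^{-1/2}\Pi D^{-1/2}$, where $\Pi$ is an orthogonal projection of corank $s$. On a fixed ball $\|D^{\pm1}\|=n^{o(1)}$, so the use of (K1) in Lemma 5 is unchanged. Derivatives of $P$ are sums of products of $\Pi$ and $A$ between two factors $D^{-1/2}$. The third derivative bound therefore holds with $\Gamma D^{-1}$ in place of $\Gamma$.

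Since $\sum_i(1-\Pi_{ii})^2\le s=o(n)$, Cauchy–Schwarz gives $\bar Q/n\to\mathbb Ee^{z'(\theta^*-\theta)}$ uniformly. So Lemma 5 holds with $F=\|\theta-\theta^*\|^2/2$, and the proof concludes as before. ∎

### 5.5 Proof of Theorem 4

The error of the fitted mean is $y-Ny$. Apply (K1), replace $N$ by $N_0$ in the trace, and use Lemma 4. Uniformly on a ball, $n^{-1}\|y-Ny\|^2$ tends to
$$\mathbb E[\sigma^2-2\sigma^2(1-h)+(1-h)^2(\sigma^2+\tau^2)]=\mathbb E[\sigma^2h^2]+\tau^2\,\mathbb E(1-h)^2=(1-\kappa)\tau^2.$$
Evaluate this at $\hat\theta$, $0$ and $\theta^*$.

Let $h_\rho$ be $h$ at $R=\rho$, and let $q=e^{a(\rho)}$, so that $\sigma^2=q(1-h_\rho)/h_\rho$. By Cauchy–Schwarz,
$$\mathbb E[\sigma^2h^2]-q\,\mathbb E[h(1-h)]=q\,(\mathbb E[h^2/h_\rho]-\kappa)\ge0,$$
with equality only if $h=h_\rho$. So $\tau^2(R_*)>q=\tau^2(\rho)$.

As $\kappa\uparrow1/2$, a finite limit point of $R_*$ would be a critical point of $J$ at $\kappa=1/2$. Lemma 6 excludes this, so $R_*\to\infty$. Finally $\mathbb E[h(1-h)]=H'(a)\le1/R_*$, which gives $\tau^2(R_*)\ge\kappa^2e^{-\rho^2/2}R_*\to\infty$. ∎

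### 5.6 Proof of Theorem 5

(a) Fix $\vartheta$. The weights $e^{-z_i'\vartheta}$ are $n^{o(1)}$ and have all moments. So the argument of Section 5.5 gives, uniformly over bounded $\theta$,
$$\frac1n\sum_ir_i(\theta)^2e^{-z_i'\vartheta}\to\mathbb E[e^{-z'\vartheta}(1-h)^2(\sigma^2+\tau^2)].$$
At $\theta=R_k\mathbf e$ and $\vartheta=R\mathbf e+\vartheta_\perp$, the limit is $e^{\|\vartheta_\perp\|^2/2}$ times the objective in (7). Minimizers of convex functions converge when the pointwise limit has a unique minimizer, so the claim follows by induction. For $k=0$ the objective is proportional to $e^{(\rho-R)^2/2}+\tau^2(0)e^{R^2/2}$, whose minimizer lies in $(0,\rho)$.

(b) Let $\Theta_0\ni\theta^*$ be a subspace of codimension $k$, and let $z_i^\perp$ be the component of $z_i$ orthogonal to it. Let $F_n^0$ be the criterion built from $V_0$, and let $\check\theta$ minimize it over a large ball in $\Theta_0$. By Lemma 5, $\check\theta\to R_*\mathbf e$.

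The weights $\mu_i$ of $F_n^0$ at $\check\theta$ are independent of the $z_i^\perp$. Hence
$$W:=\nabla F_n^0(\check\theta)=-\sum_i(\mu_i-1/n)z_i^\perp$$
is conditionally Gaussian on $\Theta_0^\perp$, with variance $\sum_i\mu_i^2-1/n$ in each direction.

To evaluate this variance, put $w=D^{1/2}P_0y$, so that $\mu_i=w_i^2/\|w\|^2$. For fixed $\theta$, given the design, $w$ is Gaussian with a covariance of norm $n^{o(1)}$. By Lemma 4, its variances are $(1+o(1))e^{-a}h_i(1-h_i)(\sigma_i^2+\tau^2)$.

The polynomial $n^{-1}\sum_iw_i^4$ has conditional variance at most $n^{-1+o(1)}$. All moments of a Gaussian polynomial of fixed degree are comparable, and the net has polynomial size because $t$ is fixed. So, uniformly on the ball,
$$\frac1n\sum_iw_i^4\to3e^{-2a}\,\mathbb E[h^2(1-h)^2(\sigma^2+\tau^2)^2].$$
Also $n^{-1}\|w\|^2\to e^{-a}\mathbb E[\sigma^2h]$. Therefore $\sqrt n\,W\to N(0,\omega^2I_k)$ in law.

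By (10), the matrices defining $Q$ and its gradient for $V$ and for $V_0$ differ by bounded rank. So (K1) gives $\|\nabla F_n-\nabla F_n^0\|\le n^{-1+o(1)}$ on the ball. The limiting Hessian equals $\zeta$ on $\Theta_0^\perp$.

A Taylor expansion at $\check\theta$ now shows that the minimizer of $F_n$ on $\Theta_0$ is $\check\theta+o_P(n^{-1/2})$, and that
$$\hat\theta=\check\theta-W/\zeta+o_P(n^{-1/2}).$$
Twice the log likelihood ratio is thus $n\|W\|^2/(2\zeta)+o_P(1)$. For the normal limit, take $\Theta_0$ to be the hyperplane defined by $b$. ∎

### 5.7 Proof of Proposition 6

The union bounds below run over $j\in[p]$ and the net, a set whose logarithmic size is at most $n^{\alpha+o(1)}$. Recall that $Q\ge cn$ on the ball. Let $X_j$ be the $j$th column of the design.

We have $\partial_{\beta_j}L=-2X_j'P\Gamma^{1/2}\epsilon/Q$. The numerator is a linear form in $\epsilon$ of norm at most $n^{1/2+o(1)}$. So it is at most $n^{(1+\alpha)/2+o(1)}$, uniformly.

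Next, $\partial_{\theta_j}L=-\sum_i(\mu_i-1/n)x_{ij}$. This vanishes at $\hat\theta$ for $j\in T$. We may therefore replace $X_j$ by its population residual $E_j$ after regression on $z$. It remains to bound
$$\sum_ir_i\xi_i(E_{ij}-\bar E_j)=y'N'\operatorname{diag}(E_j-\bar E_j\mathbf 1)Py.$$

Let $V_j\subset V_0$, of codimension at most one, be generated by the linear forms that are also uncorrelated with the $j$th covariate. Lemma 1 fails with exponentially small probability, so (11) holds for all the $V_j$ at once. Replacing $V$ by $V_j$ changes the matrix of this quadratic form in $\epsilon$ by a matrix of rank $O(t)$ and norm at most $n^{\alpha/2+o(1)}$. By (K1), the form changes by at most $n^{3\alpha/2+o(1)}$.

After the replacement, $E_j$ is independent of the products $r_i\xi_i$. Each product is the square of a linear form in $\epsilon$ of norm $n^{o(1)}$, so it is at most $n^{\alpha+o(1)}$. Their sum is $O(n)$. The displayed sum is therefore conditionally Gaussian with variance at most $n^{1+\alpha+o(1)}$, and it is uniformly at most $n^{1/2+\alpha+o(1)}$. Dividing by $Q$ completes the proof. ∎
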